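# The Price of the Optimal Comparator in PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the cumulant-generating function (CGF) of a loss is dominated by that of a family of bounding distributions. The best comparator in the generic PAC-Bayesian bound is then the Cramér function, up to an additive term. For $n$ samples and posteriors within KL divergence $u$ of the prior, this term is known to be at most $\ln u+O(1)$. We reduce it to $\ln(\sqrt{u\ln n}+u^2/n)+O(1)$ for every family. We also show that this is optimal, up to $O(\ln\ln n)$, whenever $n^{2/3}\le u\le n$. In particular, the term cannot be replaced by a constant, which answers a question of Hellström and Guedj. The same holds for every family with a member supported on at least three points. For sub-Gaussian, sub-Poissonian and sub-Laplacian losses, at least $(1/6-o(1))\ln n$ is necessary when $u=n$.

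## 1 Introduction

A PAC-Bayesian bound controls a discrepancy between the training and population loss, measured by a *comparator*. Comparators that are linear in the training loss give clean bounds, but their slope must be fixed before the data are seen. Optimizing the slope afterwards produces the Cramér function, at the cost of an extra term. In this paper, we study how large that term has to be.

Let $\mathbf z=(z_1,\dots,z_n)\sim D^n$, with $n\ge3$. Let $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ be a measurable loss that is integrable for each hypothesis, and set
$$R_{\mathbf z}(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad R_D(h)=\mathbb E_{z\sim D}[\ell(h,z)].$$
We write $\bar R_{\mathbf z}(Q)$ and $\bar R_D(Q)$ for the averages under a posterior $Q$, and take them to be finite whenever they appear. The prior $Q_0$ does not depend on $\mathbf z$.

Let $\mathcal P=\{P_r\}$ be a family of distributions indexed by their means, which range over an interval containing the values of the loss. Let $\Psi_r$ be the CGF of $P_r$, and fix $b\in(0,\infty]$ such that every $\Psi_r$ is finite on $(-b,0]$. The loss is *sub-$\mathcal P$* if
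$$\Lambda_h(t):=\ln\mathbb E_{z\sim D}\big[e^{-t\ell(h,z)}\big]\le\Psi_{R_D(h)}(-t)\qquad\text{for all }h\in\mathcal H,\ t\in[0,b).$$
Only this side of the CGF matters for upper bounds on the population loss. The corresponding Cramér function is
$$\Delta(q,p)=\sup_{0\le t<b}\{-tq-\Psi_p(-t)\}.$$
We call $\mathcal P$ *regular* if $p\mapsto\Psi_p(-t)$ is concave and continuous for each $t\in[0,b)$. This makes the comparators inside the supremum convex, as the generic PAC-Bayesian theorem requires. The Bernoulli, Poisson, Gaussian and Laplace families are regular, while the gamma family with fixed shape is not.

We study the inequality
$$\Delta\big(\bar R_{\mathbf z}(Q),\bar R_D(Q)\big)\le\frac{\mathrm{KL}(Q\Vert Q_0)+\ln\frac{\iota}{\delta}}{n}.\tag{1}$$
For a regular family, $\Delta(q,\cdot)$ is nondecreasing and lower semicontinuous, so (1) is equivalent to an upper bound on $\bar R_D(Q)$.

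**Definition 1 (Price).** The price $\iota^*_{\mathcal P}(n,u,\delta)$ is the infimum of the numbers $\iota\ge1$ with the following property. For every learning problem with a sub-$\mathcal P$ loss and every prior, with probability at least $1-\delta$, inequality (1) holds for all $Q$ with $\mathrm{KL}(Q\Vert Q_0)\le u$.

Hellström and Guedj (2024, Thm. 8) showed that no comparator in the generic theorem improves on (1) with $\iota=1$. Their Corollary 9 gives (1) with $\iota=2e\lceil u\rceil$. For the natural budget $u=n$, this leaves $\ln\iota^*_{\mathcal P}$ anywhere between $0$ and $\ln n+O(1)$. They asked whether a constant suffices.

**Overview and contributions.** We improve both ends of this range. In Section 2, we prove that, for fixed $\delta$, every regular family satisfies
$$\iota^*_{\mathcal P}=O\big(\sqrt{u\ln n}+u^2/n\big)\qquad(u\ge1).$$
In Section 3, we exhibit a single regular family whose price is $\Omega(u^2/(n\ln^5n))$ for all $u\le n$. This determines the worst-case additive term up to $O(\ln\ln n)$ when $n^{2/3}\le u\le n$. We then show that the price at $u=n$ grows polynomially for every family with a member supported on at least three points. Section 4 treats specific families. Appendix A collects standard facts, and Appendix B contains the proofs.

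**Related work.** For losses in $[0,1]$, Maurer (2004) obtained $\iota=2\sqrt n$. The question of removing such terms goes back to Langford (2002), and Foong et al. (2021) related it to the choice of comparator. For sub-Gaussian losses, Hellström and Durisi (2021) proved a bound with $\iota=\sqrt n$ and denominator $n-1$. Under general CGF conditions, Rodríguez-Gálvez et al. (2024) optimize the slope by a union bound over values of the KL divergence. Casado et al. (2024) obtain $\iota=n$ with denominator $n-1$, even for hypothesis-dependent CGFs. These two works and Hellström and Guedj (2024) are the closest to ours.

Maurer (2004) also showed that the exponential moment in the usual proof grows like $\sqrt n$. That is a limitation of one proof technique. Our lower bounds are learning problems in which (1) is false.

We borrow several ideas:

- bounding a likelihood ratio process by its variation (cf. Davies, 1977);
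- optional stopping (Ville, 1939) and weighted union bounds (Seldin et al., 2012);
- amplifying the failure of a maximal inequality by independent copies (cf. Stein, 1961);
- soft covering (Wyner, 1975; Han and Verdú, 1993);
- signed cycle counts (Aizenman et al., 1987; Banerjee, 2018) and second-moment bounds (Perry et al., 2018) for spiked models, which we use in the critical window studied by Johnstone et al. (2021).

## 2 An Improved Bound for the Cramér Function

For $k\ge1$, define
$$\omega(n,k)=\min\Big\{k,\ \sqrt{k\ln n}+\frac{k^2}{n}\Big\}.$$
We state the bound in terms of the true CGFs, so that it also covers the setting of Casado et al. (2024).

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume that each $\Lambda_h$ is finite on $[0,b)$. Let $u\ge0$, $\delta\in(0,1)$ and $\bar u=u+\ln(4/\delta)$. With probability at least $1-\delta$, for all $Q$ with $\mathrm{KL}(Q\Vert Q_0)\le u$,*
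$$\sup_{0\le t<b}\mathbb E_{h\sim Q}\big[-tR_{\mathbf z}(h)-\Lambda_h(t)\big]\le\frac{\mathrm{KL}(Q\Vert Q_0)+\ln\frac{C\omega(n,\bar u)}{\delta}}{n}.\tag{2}$$
*In particular, $\iota^*_{\mathcal P}(n,u,\delta)\le C\omega(n,\bar u)$ for every regular $\mathcal P$.*

Take $u=n^\alpha$ with $0<\alpha<1$. To leading order, the additive term is $\ln n$ in Casado et al. (2024) and $\alpha\ln n$ in Hellström and Guedj (2024). Theorem 2 gives $\max\{\alpha/2,\,2\alpha-1\}\ln n$, which is smaller than both.

The proof splits the slopes into two ranges for each hypothesis. On the upper range, which has logarithmic length $2\ln n$, we control the variation of the likelihood ratio. On the lower range, exponential tilting essentially just removes probability mass, and a monotonicity argument handles all slopes at once.

The budget need not be fixed in advance.

**Corollary 3.** *Let $\mathcal P$ be regular and let the loss be sub-$\mathcal P$. With probability at least $1-\delta$, every $Q$ with finite KL divergence satisfies (1) with $\iota=C'\omega(n,k)\ln^2(2k)$, where $k=\mathrm{KL}(Q\Vert Q_0)+\ln(4/\delta)$ and $C'$ is an absolute constant.*

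## 3 Lower Bounds and the Optimal Price

### 3.1 From Likelihood Ratios to Learning Problems

Fix $P_r\in\mathcal P$, and let $f_t(x)=e^{-tx-\Psi_r(-t)}$ be the density of its exponential tilt. Both lower bounds rest on the following reduction.

**Proposition 4.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $t_1,\dots,t_K\in(0,b)$ satisfy $\mathbb E_{P_r}[f_{t_j}^2]\le e^\chi$. Let $\mu$ be a distribution on a finite set. For each $g$ in a finite set $\mathcal G$, fix a coupling of $x\sim P_r$ and $y\sim\mu$, with expectation $\mathbb E_g$. Define*
$$F_{g,j}(y)=\mathbb E_g[f_{t_j}(x)\mid y],\qquad M_j(y_1,\dots,y_n)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\prod_{i=1}^nF_{g,j}(y_i).$$
*Then, for all $L>0$ and $u\ge n\chi+\ln(K/c_\delta)$,*
$$\iota^*_{\mathcal P}(n,u,\delta)\ge c_\delta\,L\,\mu^n\big(\max_jM_j\ge L\big).$$

The resulting learning problems have i.i.d. data, a finite hypothesis class and a uniform prior. The loss of every hypothesis has law exactly $P_r$, so it satisfies the two-sided CGF condition as well.

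### 3.2 A Matching Lower Bound

Let $w_i\propto1/(i\ln^2(i+1))$ for $i\ge1$, normalized so that $\sum_iw_i=1$. Let $\mathcal P_{\rm CP}$ consist of the compound Poisson laws of
$$x=\sum_{i\ge1}2^{-i^2}N_i,\qquad N_i\sim\mathrm{Poisson}(\theta w_i)\text{ independent},\quad\theta\ge0,\tag{3}$$
and take $b=\infty$. Both the mean and the CGF are linear in $\theta$, so this family is regular.

**Theorem 5.** *For each $\delta\in(0,1)$ there is $c>0$ such that, for all $n\ge3$ and $0\le u\le n$,*
$$\iota^*_{\mathcal P_{\rm CP}}(n,u,\delta)\ge\frac{c\,u^2}{n\ln^5n}.$$

Together, Theorems 2 and 5 give our main conclusion.

**Corollary 6.** *Fix $\delta\in(0,1)$. Uniformly over $n^{2/3}\le u\le n$,*
$$\sup_{\mathcal P\text{ regular}}\ln\iota^*_{\mathcal P}(n,u,\delta)=\ln\frac{u^2}{n}+O(\ln\ln n).$$

Thus, for $u=n$, even the coefficient one in front of $\ln n$ is necessary. This conclusion is not tied to the generic theorem. If any valid bound were at least as tight as (1) for all posteriors within the budget, then (1) would itself be valid.

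### 3.3 Three Support Points Suffice

The family $\mathcal P_{\rm CP}$ is designed to be difficult. However, a logarithmic term is also needed for ordinary families.

**Theorem 7.** *Suppose that some $P_r\in\mathcal P$ has at least $d\ge3$ points in its support. For all $\varepsilon>0$ and $\delta\in(0,1)$, there is $c>0$, independent of $n$, such that*
$$\iota^*_{\mathcal P}(n,\varepsilon n,\delta)\ge\frac{c\,n^{(d-2)/(6d)}}{\ln^3n}.$$

With three support points, a change of slope can rotate a two-dimensional signal while nearly preserving its length. We plant this signal in a random graph model just below its detection threshold. There, very small rotations can be recognized from the data, although the likelihood ratio stays moderate.

## 4 Applications

### 4.1 Sub-Gaussian and Sub-Laplacian Losses

The Gaussian and Laplace distributions have infinite support, so $d$ in Theorem 7 is arbitrary. For fixed $\varepsilon$ and $\delta$, we obtain
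$$\liminf_{n\to\infty}\frac{\ln\iota^*_{\mathcal P}(n,\varepsilon n,\delta)}{\ln n}\ge\frac16.\tag{4}$$
For example, for any $\gamma<1/6$ and all large $n$, there is a $\sigma$-sub-Gaussian problem in which
$$\bar R_D(Q)\le\bar R_{\mathbf z}(Q)+\sqrt{\frac{2\sigma^2\big(\mathrm{KL}(Q\Vert Q_0)+\gamma\ln n+\ln\frac1\delta\big)}{n}}$$
fails for some $Q$ with probability greater than $\delta$.

In both families the counterexamples can be made nonnegative. Shift the mean to a large value $r$ and clip the loss to $[0,2r]$. By symmetry, clipping preserves the mean and does not increase the CGF. Since the class is finite, the probability that clipping changes any observed loss tends to zero as $r\to\infty$.

### 4.2 Sub-Poissonian Losses

Here $\Delta(q,p)=p-q+q\ln(q/p)$ for $q\le p$, and (4) holds again. In the other direction, fix $\delta$ and abbreviate $\mathrm{KL}=\mathrm{KL}(Q\Vert Q_0)$. For $\mathrm{KL}\le n^{2/3}$, Corollary 3 gives the additive term $\frac12\ln(1+\mathrm{KL})+O(\ln\ln n)$. The KL-dependent term in Hellström and Guedj (2024, Cor. 10) is $2\ln(1+\mathrm{KL})+O(1)$.

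### 4.3 Terms That Depend on the Training Loss

Corollary 9 of Hellström and Guedj (2024) also states (1) with
$$\iota=\frac{\pi^2}{3}\big(1+\min\{n\bar R_{\mathbf z}(Q),\mathrm{KL}(Q\Vert Q_0)\}\big)^2.$$
The training-loss branch of this minimum cannot hold for arbitrary families. Take the Poisson counterexample from Theorem 7, and rescale the loss and the family so that all population losses equal $1/n$. The value of $\Delta$ does not change. The violating posterior has $n\bar R_{\mathbf z}(Q)\le1$, so the displayed $\iota$ is bounded, whereas the price diverges. In the proof given there, rounding $n\bar R_{\mathbf z}(Q)$ to an integer can change the comparator by $|t|/n$, rather than by $1/n$.

## 5 Discussion and Outlook

For general sub-$\mathcal P$ losses and $n^{2/3}\le u\le n$, the additive cost of using the Cramér function is $\ln(u^2/n)+O(\ln\ln n)$. Three questions are not settled here:

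- The worst-case price for $u<n^{2/3}$ is not determined.
- For sub-Gaussian losses and $u=n$, the best coefficient of $\ln n$ lies between our $1/6$ and the $1/2$ of Hellström and Durisi (2021).
- Our lower bounds do not cover the Bernoulli family, whose members have only two support points.

The constant in Theorem 2 is large and has not been optimized, so the improvement that it provides is asymptotic.

## References

- Aizenman, M., Lebowitz, J. L., and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*
- Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.*
- Casado, I., Ortega, L. A., Pérez, A., and Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS.*
- Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika.*
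- Foong, A. Y. K., Bruinsma, W. P., Burt, D. R., and Turner, R. E. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS.*
- Han, T. S., and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Hellström, F., and Durisi, G. (2021). Corrections to "Generalization bounds via information density and conditional information density". *IEEE J. Sel. Areas Inf. Theory.*
- Hellström, F., and Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS*; arXiv:2310.10534.
- Johnstone, I. M., Klochkov, Y., Onatski, A., and Pavlyshyn, D. (2021). Spin glass to paramagnetic transition and triple point in spherical SK model. arXiv:2104.07629.
- Langford, J. (2002). *Quantitatively Tight Sample Complexity Bounds.* PhD thesis, Carnegie Mellon University.
- Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.
- Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*
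- Rodríguez-Gálvez, B., Thobaben, R., and Skoglund, M. (2024). More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity. *JMLR.*
- Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. (2012). PAC-Bayesian inequalities for martingales. *IEEE Trans. Inf. Theory.*
- Stein, E. M. (1961). On limits of sequences of operators. *Ann. of Math.*
- Ville, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory.*

## Appendix A: Useful Facts

We write $[m]=\{1,\dots,m\}$ and $y_\pm=\max\{\pm y,0\}$.

**(F1) Donsker–Varadhan inequality.** Whenever the right-hand side is finite, $\mathbb E_Q[F]\le\mathrm{KL}(Q\Vert Q_0)+\ln\mathbb E_{Q_0}[e^F]$. On a finite space, equality holds for $Q\propto e^FQ_0$.

**(F2) Total variation.** Total variation distance is subadditive over products. The distance between two Poisson laws is at most the difference of their means.

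**(F3) Rademacher sums.** If $S$ is a sum of $N$ independent uniform signs and $0\le\lambda<1$, then $\mathbb E[e^{\lambda S^2/(2N)}]\le(1-\lambda)^{-1/2}$.

**(F4) Median of means.** Consider a random variable with variance at most $V$. From at least $C_{V,\epsilon}\ln n$ independent copies, its mean can be estimated to accuracy $\epsilon$ with failure probability at most $1/n$.

## Appendix B: Proofs

### B.1 Proofs for Section 2

Fix a finite $b'\in(0,b)$. For $t\in[0,b']$, let
$$\lambda_h(t)=-ntR_{\mathbf z}(h)-n\Lambda_h(t),\qquad\kappa_h(t)=t\Lambda_h'(t)-\Lambda_h(t).$$
Then $e^{\lambda_h(t)}$ is the density of $n$ independent draws from the tilt of $D$, and $\kappa_h(t)$ is the KL divergence of one such draw from $D$. The function $\lambda_h$ is concave, with $\lambda_h(0)=0$. The function $\kappa_h$ is continuous, with $\kappa_h(0)=0$ and $\kappa_h'(t)=t\Lambda_h''(t)\ge0$ for $t>0$. Moreover,
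$$\lambda_h(t)=n\kappa_h(t)+t\lambda_h'(t).\tag{5}$$

**Lemma 8.** *Fix $h$ and $0<s\le T\le b'$, and let $X=\max_{[0,T]}\lambda_h$. Then $\mathbb P(X>x)\le e^{-x}$ for $x\ge0$. If $n\kappa_h(T)\le k$, then also*
$$\mathbb E[e^X]\le k+2,\qquad\mathbb E\Big[\max_{[s,T]}e^{\lambda_h}\Big]\le1+\sqrt{k\ln(T/s)}.$$

*Proof.* For $t>0$, the event $\{\lambda_h(t)>x\}$ has the form $\{R_{\mathbf z}(h)<c_t\}$ and probability at most $e^{-x}$. These events are nested, so their union obeys the same bound.

If the maximum $X$ is attained before $T$, then $X\le k$ by (5). Hence $e^X\le e^{\lambda_h(T)}+e^{\min\{X,k\}}$, and the right-hand side has expectation at most $1+(1+k)$.

Under the tilted law, $\lambda_h'(t)$ has mean zero and variance $n\Lambda_h''(t)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\Big[\max_{[s,T]}e^{\lambda_h}\Big]\le1+\int_s^T\mathbb E\big[|\lambda_h'|e^{\lambda_h}\big]dt\le1+\Big(\int_s^Tnt\Lambda_h''(t)\,dt\int_s^T\frac{dt}t\Big)^{1/2}.$$
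The first integral under the square root is at most $k$. ∎

**Lemma 9.** *Let $g_{h,t}:\mathcal Z\to(0,1]$ be jointly measurable, and continuous and nonincreasing in $t\in[0,b']$. Suppose that $a_{h,t}:=\mathbb E_D[g_{h,t}]\ge e^{-A}$, where $0<A\le1$. Then, for all $L>0$,*
$$\mathbb P\Big(\sup_t\mathbb E_{h\sim Q_0}\Big[a_{h,t}^{-n}\prod_{i=1}^ng_{h,t}(z_i)\Big]>L\Big)\le\frac{e(2+nA^2)}L.$$

*Proof.* By continuity, it suffices to treat a finite increasing grid of values of $t$, which we index by $j=0,\dots,K$. For $0\le m\le n$, define
$$V_j(z_1,\dots,z_m)=\mathbb E_{Q_0}\Big[a_{h,j}^{-n}\prod_{i\le m}g_{h,j}(z_i)\Big],\qquad W_j^m=\mathbb E_{Q_0}\Big[a_{h,j}^{-m}\prod_{i\le m}g_{h,j}(z_i)\Big].$$
Let $G_j$ be the set of tuples, of any length up to $n$, on which $V_0,\dots,V_j\le L$. Since $g\le1$, this set is closed under inserting points. We must bound $p=\mathbb P(\mathbf z\notin G_K)$.

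Let $J=\min\{n,\lceil1/A\rceil\}$, and consider $n-J<m\le n$. Then $W_j^m\ge e^{-(n-m)A}V_j\ge V_j/e$. Let $\tau$ be the first $j$ with $(z_1,\dots,z_m)\notin G_j$, and set $\tau=K$ if there is none. If $\mathbf z\notin G_K$, then $(z_1,\dots,z_m)\notin G_K$, and hence $W^m_\tau\ge L/e$. Writing $\mu_{h,j}$ for the law with density $g_{h,j}/a_{h,j}$, we obtain
$$\frac{Lp}e\le\mathbb E[W_\tau^m]=1+\sum_{j<K}\mathbb E_{Q_0}\big[\mu_{h,j+1}^m(G_j)-\mu_{h,j}^m(G_j)\big].\tag{6}$$

Fix $h$ and $j$, and let $\rho=a_{h,j+1}/a_{h,j}$. By monotonicity of $g$, we have $\mu_{h,j}=\rho\mu_{h,j+1}+(1-\rho)\nu$ for some distribution $\nu$. The sequence $\gamma(m)=\mu_{h,j+1}^m(G_j)$ is nondecreasing and lies in $[0,1]$. Extend it by $\gamma(m)=\gamma(0)$ for $m<0$. Deleting the points drawn from $\nu$ shows that
$$\mu_{h,j}^m(G_j)\ge\mathbb E[\gamma(m-B)],\qquad B\sim\mathrm{Binomial}(n,1-\rho).$$
In the sum $\sum_{m\le n}(\gamma(m)-\gamma(m-B))$, each increment of $\gamma$ is counted at most $B$ times. Therefore
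$$\sum_{n-J<m\le n}\big(\mu_{h,j+1}^m(G_j)-\mu_{h,j}^m(G_j)\big)\le n(1-\rho)\le n\ln\frac{a_{h,j}}{a_{h,j+1}}.$$
Summing (6) over $m$ and telescoping in $j$ gives $JLp/e\le J+nA$. Finally, $nA/J\le\max\{A,nA^2\}\le1+nA^2$. ∎

**Lemma 10.** *Let $k\ge1$ and $T_h=\max\{t\le b':n\kappa_h(t)\le k\}$, and define*
$$S_k=\sup_{0\le t\le b'}\mathbb E_{Q_0}\big[e^{\lambda_h(\min\{t,T_h\})}\big].$$
*Then $\mathbb P(S_k>L)\le C_0\,\omega(n,k)/L$ for all $L>0$, where $C_0$ is an absolute constant.*

*Proof.* Lemma 8 and Markov's inequality give the bound $3k/L$. If $k>n/20$, then $k\le20k^2/n$, and we are done. Assume therefore that $\epsilon:=k/n\le1/20$. In particular, $n\ge20$.

Fix $h$ and let $Y=-T_h\ell(h,\cdot)-\Lambda_h(T_h)$. Then $\mathbb E[e^Y]=1$ and $\mathbb E[Ye^Y-e^Y+1]\le\epsilon$. The last integrand is nonnegative, and it exceeds $1/4$ when $Y<-1$. Thus $D(Y<-1)\le4\epsilon$.

Put $\sigma_0=n^{-2}$ and $g_{h,t}=\exp(-\min\{t/T_h,\sigma_0\}Y_-)$. Then
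$$a_{h,t}\ge1-\sigma_0-4\epsilon\ge1-5\epsilon\ge e^{-10\epsilon},$$
so Lemma 9 applies with $A=10\epsilon\le1/2$.

Write $Y_i=Y(z_i)$. For $t=\sigma T_h$ with $\sigma\le\sigma_0$,
$$e^{\lambda_h(t)}=\frac{\prod_ie^{\sigma Y_i}}{\mathbb E[e^{\sigma Y}]^n}\le a_{h,t}^{-n}\prod_ig_{h,t}(z_i)\cdot\prod_ie^{\sigma_0(Y_i)_+}.$$
The last product is at most $e$ unless some $Y_i>n$, and the factor before it is always at most $e^{n/2}$. Hence, for every $t\in[0,b']$,
$$e^{\lambda_h(\min\{t,T_h\})}\le e\,a_{h,t}^{-n}\prod_ig_{h,t}(z_i)+U_h,\tag{7}$$
where
$$U_h=\max_{[\sigma_0T_h,T_h]}e^{\lambda_h}+e^{n/2}\,\mathbf 1\{\max_iY_i>n\}\prod_ie^{\sigma_0(Y_i)_+}.$$
We have $\mathbb E[e^{\sigma_0Y};Y>n]\le e^{-(1-\sigma_0)n}$, and Jensen's inequality gives $\mathbb E[e^{\sigma_0Y_+}]\le2^{\sigma_0}$. The second term of $U_h$ therefore has mean at most $ne^{-n/2}(2e)^{1/n}\le1$. By Lemma 8, $\mathbb E[U_h]\le2+\sqrt{2k\ln n}$.

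Average (7) over $Q_0$. Lemma 9 and Markov's inequality give
$$L\,\mathbb P(S_k>L)\le2e^2\Big(2+\frac{100k^2}n\Big)+2\big(2+\sqrt{2k\ln n}\big).$$
Together with the bound $3k/L$, this proves the claim. ∎

**Proof of Theorem 2.** Let $k_j=2^j\bar u$ for $j\ge0$, and let $X_h=\max_{[0,b']}\lambda_h$. Lemma 8 gives $\mathbb E[e^{X_h/2}]\le2$. Also, $\omega(n,k_j)\le4^j\omega(n,\bar u)$.

Apply Lemma 10 with failure probabilities $\delta2^{-j-2}$, and Markov's inequality with failure probability $\delta/2$. With probability at least $1-\delta$,
$$S_{k_j}\le\frac{4\cdot8^jC_0\,\omega(n,\bar u)}\delta\quad\text{for all }j\ge0,\qquad\mathbb E_{Q_0}[e^{X_h/2}]\le\frac4\delta.\tag{8}$$

Let $j(h)$ be the least $j$ with $X_h\le k_j$. Then $j(h)\le X_h/\bar u$. Let $T$ be the value of $T_h$ for $k=k_{j(h)}$. If $T<b'$, then $n\kappa_h(T)=k_{j(h)}\ge\lambda_h(T)$, so (5) gives $\lambda_h'(T)\le0$. By concavity, $\lambda_h(t)\le\lambda_h(\min\{t,T\})$ for all $t\le b'$. This is also trivially true if $T=b'$. On the event (8), it follows that for all $t\le b'$,
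$$\mathbb E_{Q_0}\big[16^{-j(h)}e^{\lambda_h(t)}\big]\le\sum_{j\ge0}16^{-j}S_{k_j}\le\frac{8C_0\,\omega(n,\bar u)}\delta.$$

Now let $\mathrm{KL}(Q\Vert Q_0)\le u$. By (F1) and (8), $\mathbb E_Q[X_h]\le2\bar u$, so $\mathbb E_Q[j(h)]\le2$. A second use of (F1) yields
$$\mathbb E_Q[\lambda_h(t)]\le\mathrm{KL}(Q\Vert Q_0)+\ln\frac{16^2\cdot8C_0\,\omega(n,\bar u)}\delta\qquad\text{for all }t\le b'.$$
Let $b'\uparrow b$ along a sequence. With probability at least $1-\delta$, infinitely many of the corresponding events (8) occur. This proves (2).

For a regular family and a sub-$\mathcal P$ loss, Jensen's inequality gives $\mathbb E_Q[\Lambda_h(t)]\le\Psi_{\bar R_D(Q)}(-t)$. Hence (2) implies (1). ∎

**Proof of Corollary 3.** Apply Theorem 2 with $u_i=2^i$ and $\delta_i=\delta/((i+1)(i+2))$ for all $i\ge0$. Given $Q$, take the least $i$ with $\mathrm{KL}(Q\Vert Q_0)\le2^i$. Then $2^i\le2k$ and $u_i+\ln(4/\delta_i)\le5k$. It remains to note that $\omega(n,5k)\le25\,\omega(n,k)$ and $(i+1)(i+2)=O(\ln^2(2k))$. ∎

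### B.2 Proofs for Section 3

**Proof of Proposition 4.** Let $p=\mu^n(\max_jM_j\ge L)$, and set
$$\gamma=\frac{1-\delta}4,\qquad c_\delta=\min\Big\{\gamma,\frac{\delta}{2(1+\ln(1/\gamma))}\Big\}.$$
Since the price is at least one, we may assume that $c_\delta Lp>1$. Let $R=\lceil\ln(1/\gamma)/p\rceil$, so that $R\le(1+\ln(1/\gamma))/p$.

Represent the coupling for $g$ as $x=\phi_g(y,U)$, where $U$ is uniform on $[0,1]$ and independent of $y$. An instance is a vector $z=(y^1,\dots,y^R,U^1,\dots,U^I)$ of independent coordinates, with $y^\rho\sim\mu$ and $U^i$ uniform. A hypothesis is a triple $h=(g,\rho,i)\in\mathcal G\times[R]\times[I]$, with loss $\ell(h,z)=\phi_g(y^\rho,U^i)$. Every loss has law $P_r$. Let $Q_0$ be uniform, and let $Z_j=\mathbb E_{Q_0}[e^{\lambda_h(t_j)}]$.

Condition on the $y$-coordinates of the sample. By the law of large numbers, $Z_j$ converges almost surely to $R^{-1}\sum_\rho M_j(y_1^\rho,\dots,y_n^\rho)$ as $I\to\infty$. With probability at least $1-(1-p)^R\ge1-\gamma$, one of these $K$ limits is at least $L/R$. Thus, for a sufficiently large $I$, with probability at least $1-2\gamma$ there is a $j$ with
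$$Z_j\ge\frac L{2R}\ge\frac{c_\delta Lp}\delta>1.$$
By Markov's inequality, with probability at least $1-\gamma$, we also have $\mathbb E_{Q_0}[e^{2\lambda_h(t_j)}]\le Ke^{n\chi}/\gamma$ for all $j$. Both events occur with probability at least $1-3\gamma>\delta$.

On their intersection, take the $j$ above and let $Q\propto e^{\lambda_h(t_j)}Q_0$. By (F1),
$$\mathbb E_Q[\lambda_h(t_j)]=\mathrm{KL}(Q\Vert Q_0)+\ln Z_j,\qquad2\,\mathbb E_Q[\lambda_h(t_j)]\le\mathrm{KL}(Q\Vert Q_0)+n\chi+\ln\frac K\gamma.$$
Since $Z_j>1$, these relations imply $\mathrm{KL}(Q\Vert Q_0)\le u$. Moreover, $n\Delta(\bar R_{\mathbf z}(Q),r)\ge\mathbb E_Q[\lambda_h(t_j)]$. Hence $Q$ violates (1) for every $\iota<c_\delta Lp$. ∎

**Proof of Theorem 5.** The price is at least one. By decreasing $c$, we may therefore assume that $n$ is large and $u^2\ge n\ln^5n$. All asymptotic estimates below are uniform in such $u$. We use the law (3) with $\theta=u/(2n)$. For every $t>0$,
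$$\ln\mathbb E[f_t^2]=\theta\sum_iw_i\big(1-e^{-t2^{-i^2}}\big)^2\le\theta.$$
Thus, the condition on $u$ in Proposition 4 holds for any $K\le n$.

*(i) Tilting approximates conditioning.* For $K\le n$ and $j\in[K]$, let
$$m_j=n+j\lfloor n/K\rfloor,\qquad t_j=2^{m_j^2+m_j},\qquad E_j=\{N_i=0\text{ for all }i\le m_j\}.$$
The events $E_j$ are nested, and $\mathbb P(E_j)=e^{-H_j}$ with $H_j=\theta\sum_{i\le m_j}w_i$. Since $m_K\le2n$, there is an absolute constant $c_1\in(0,1)$ such that
$$H_1\ge c_1\theta,\qquad H_{j+1}-H_j\ge\frac{c_1\theta}{K\ln^2n}.\tag{9}$$

Under the tilt $f_{t_j}$, the $N_i$ are independent Poisson variables with means $\theta w_i\exp(-t_j2^{-i^2})$. The quantity $t_j2^{-i^2}$ is at least $2^{m_j}$ for $i\le m_j$, and at most $2^{-m_j-1}$ for $i>m_j$. By (F2), $\mathbb E|f_{t_j}-e^{H_j}\mathbf 1_{E_j}|\le2^{1-n}$.

Now let $\tilde F_1,\dots,\tilde F_K$ be any probability densities with respect to $\mu$ such that
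$$1\ge e^{-H_1}\tilde F_1\ge\dots\ge e^{-H_K}\tilde F_K.\tag{10}$$
Draw $y\sim\mu$. Then draw $\tau\in\{0,\dots,K\}$ with $\mathbb P(\tau\ge j\mid y)=e^{-H_j}\tilde F_j(y)$. Finally, draw $(N_i)$ from its conditional law given that exactly $\tau$ of the events $E_j$ occur. Since $\mathbb P(\tau\ge j)=e^{-H_j}$, this couples $\mu$ with the law (3). Under this coupling,
$$\big\Vert\mathbb E[f_{t_j}\mid y]-\tilde F_j\big\Vert_{L^1(\mu)}\le2^{1-n}.\tag{11}$$

*(ii) Choosing the densities.* Set
$$a=\frac{c_1\theta}{13\ln n},\qquad\beta=300\ln n,\qquad\rho=\frac\beta{na^2},\qquad K=\Big\lfloor\frac1{\rho\ln n}\Big\rfloor.$$
Then $a\to0$, $\rho\ln n\to0$, $K\le n$ and $K=\Theta(u^2/(n\ln^4n))$. An integer $J$ will be chosen in step (iii).

Under $\mu$, let $y$ consist of independent $\mathrm{Bernoulli}(\rho)$ bits $y_{i,s}^+$ and $y_{i,s}^-$, for $i\in[K]$ and $s\in[J]$. Put $\varphi_\pm(v)=(1\pm av)/(1\pm a\rho)$. For $g\in\mathcal G=[J]^K$, define the densities
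$$F^\circ_{g,j}(y)=\prod_{i\ge j}\varphi_+(y_{i,g_i}^+)\prod_{i\le j}\varphi_-(y_{i,g_i}^-).$$
At stage $j$, only block $j$ carries both factors.

Let $\mathcal Y_g=\{\sum_iy_{i,g_i}^+\le10\ln n\}$. Under $F^\circ_{g,j}$, the bits in this sum are independent, with total mean at most $2K\rho\le1/2$. By a Chernoff bound, $\mathcal Y_g$ has probability at least $1-3n^{-10}$ under this density. This is at least $e^{-a\rho}$, since $a\rho\ge1/n$. Let $\tilde F_{g,j}$ be $F^\circ_{g,j}$ restricted to $\mathcal Y_g$ and renormalized.

We have $F^\circ_{g,j+1}/F^\circ_{g,j}\le(1+a\rho)/(1-a\rho)\le e^{3a\rho}$. On $\mathcal Y_g$, we also have $F^\circ_{g,1}\le e^{10a\ln n+2a\rho}$. Consequently,
$$\tilde F_{g,1}\le e^{13a\ln n},\qquad\tilde F_{g,j+1}\le e^{4a\rho}\tilde F_{g,j}.$$
By (9) and the choice of $a$ and $K$, condition (10) holds. We use the resulting couplings in Proposition 4.

By (11), $\Vert F_{g,j}-F^\circ_{g,j}\Vert_1\le7n^{-10}$. Let $M_j^\circ$ be the mixture formed from $F^\circ_{g,j}$ in place of $F_{g,j}$. Then (F2) gives
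$$\mathbb E_{\mu^n}|M_j-M_j^\circ|\le7n^{-9}.\tag{12}$$

*(iii) One block is large.* Let $L_{i,s}^\pm$ be the product of $\varphi_\pm(y_{i,s}^\pm)$ over the $n$ samples. These variables are independent, with mean one. Define
$$A_i^\pm=\frac1J\sum_sL_{i,s}^\pm,\qquad A_i=\frac1J\sum_sL_{i,s}^+L_{i,s}^-.$$
Then $M_j^\circ=A_j\prod_{i>j}A_i^+\prod_{i<j}A_i^-$.

The variable $\varphi_\pm-1$ has mean zero, variance $(1+o(1))a^2\rho$ and absolute value at most $2a$. Taylor's formula therefore gives
$$\ln\mathbb E[(L^\pm_{i,s})^p]=\beta\Big(\frac{p(p-1)}2+o(1)\Big)\qquad\text{for }p\in[0,2].\tag{13}$$
Write $V=L_{1,1}^+L_{1,1}^-$. Using (13) with $p=1.05$ and $p=0.95$, we find that
$$\mathbb E[V;V>e^{1.1\beta}]+\mathbb E[V;V<e^{0.9\beta}]\le2e^{-(0.0025-o(1))\beta}\le\tfrac12.$$
Hence there is $\xi\ge0.9\beta$ with $\mathbb E[V;e^\xi\le V\le e^{\xi+1}]\ge1/\beta$. It follows that $q=\mathbb P(V\ge e^\xi)$ satisfies $e^{-\xi-1}/\beta\le q\le e^{-\xi}$.

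The law of $V$ does not depend on $J$, so we may now set $J=\lceil1/(Kq)\rceil$. Then $e^{0.8\beta}\le J\le2/(Kq)$. With probability at least $1-1/e$, one of the $KJ$ independent products $L_{i,s}^+L_{i,s}^-$ is at least $e^\xi$. On this event,
$$\max_iA_i\ge\frac{e^\xi}J\ge\frac K{2e\beta}.\tag{14}$$

*(iv) The other factors are close to one.* Truncate $L^\pm_{i,s}$ at $e^{0.7\beta}$. The truncated variable has variance at most $e^{0.7\beta}$. Using (13) with $p=1.2$ for the remainder, we obtain
$$\mathbb E|A_i^\pm-1|\le2e^{-(0.02-o(1))\beta}+\sqrt{e^{0.7\beta}/J}\le n^{-3}.$$
Thus, with probability $1-o(1)$, we have $\sum_{i,\pm}|A_i^\pm-1|\le1/2$, and hence $M_j^\circ\ge A_j/2$ for all $j$. By (12), with probability $1-o(1)$ we also have $\max_j|M_j-M_j^\circ|\le1/n$. Combining these facts with (14) gives
$$\mu^n\Big(\max_jM_j\ge\frac K{12\beta}\Big)\ge\frac12.$$
By Proposition 4, the price is at least $c_\delta K/(24\beta)=\Omega(u^2/(n\ln^5n))$. ∎

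**Proof of Corollary 6.** Combine Theorems 2 and 5, noting that $\sqrt u\le u^2/n$ for $u\ge n^{2/3}$. ∎

**Proof of Theorem 7.** Again, we may assume that $n$ is large. Constants may depend on $P_r,b,d,\varepsilon,\delta$. Choose $t_0>0$ such that $4t_0<b$ and $\ln\mathbb E[f_t^2]\le\varepsilon/2$ for $0\le t\le2t_0$. For at most $n$ slopes in this range, Proposition 4 applies with $u=\varepsilon n$. Write $\mathbb E_t$ for expectation under $f_tP_r$.

*(i) A signal of almost constant length.* We construct bounded functions $\psi_1,\psi_2$ with $\mathbb E_0[\psi_1]=\mathbb E_0[\psi_2]=0$ such that the curve $v(\tau)=(\mathbb E_{t_0+\tau}[\psi_1],\mathbb E_{t_0+\tau}[\psi_2])$ satisfies
$$v(0)=(1,0),\qquad v_2'(0)>0,\qquad|v(\tau)|^2=1+O(|\tau|^d).\tag{15}$$

Choose two non-atoms of $P_r$ that split the line into three intervals of positive probability. The conditional mean of the middle interval under $\mathbb E_{t_0}$ is a strict convex combination of the other two. Hence there is a step function $\phi$, with signs $+,-,+$ on these intervals, such that $\mathbb E_{t_0}[\phi]=\mathbb E_{t_0}[x\phi]=0$.

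Let $G$ be strictly convex and integrable. Subtracting from $G$ the affine function that agrees with it at the two cut points leaves the same sign pattern as $\phi$. Therefore $\mathbb E_{t_0}[G\phi]>0$. Taking $G=e^{t_0x}$ and $G=x^2$ gives $\mathbb E_0[\phi]>0$ and $\mathbb E_{t_0}[x^2\phi]>0$.

Scale $\phi$ so that $\mathbb E_0[\phi]=1$, and put $\psi_1=1-\phi$. Then $v_1$ is analytic near zero, and $v_1(\tau)=1-c\tau^2+O(|\tau|^3)$ with $c>0$. Thus $1-v_1^2=s^2$ for an analytic function $s$ with $s(0)=0$ and $s'(0)>0$.

By Rolle's theorem, a nontrivial linear combination of $1,x,\dots,x^{d-2},e^{t_0x}$ has at most $d-1$ zeros. These $d$ functions are therefore linearly independent in $L^1(f_{t_0}P_r)$, so their integrals against a bounded function $\psi_2$ can be prescribed freely. We require
$$\mathbb E_{t_0}[\psi_2e^{t_0x}]=0,\qquad\mathbb E_{t_0}[\psi_2e^{-\tau x}]=s(\tau)\,\mathbb E_{t_0}[e^{-\tau x}]+O(|\tau|^{d-1}).$$
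Then $\mathbb E_0[\psi_2]=0$ and $v_2=s+O(|\tau|^{d-1})$. Since $s(0)=0$, this proves (15).

*(ii) The couplings.* Let $R=\lceil C_1\ln n\rceil$, where $C_1$ is the constant in (F4) for variance $e^4$ and accuracy $0.01$. Let $B=\max\{\Vert\psi_1\Vert_\infty,\Vert\psi_2\Vert_\infty\}\ge1$, and set
$$N=\Big\lfloor\frac n{B^2R}\Big\rfloor,\qquad k=\lfloor N^{1/3}\rfloor,\qquad\eta=\sqrt{\Big(1-\frac2k\Big)\frac{R(N-1)}n}.$$
Note that $\eta B\le1$.

By (15), we have $\big||v(\tau)|^2-1\big|\le1/k$ on an interval of length $\Theta(k^{-1/d})$ around zero. The angle of $v$ has positive derivative at zero. We can therefore choose $K=\Theta(k^{1/2-1/d})$ points $\tau_j$ in this interval whose angles are $o(1)$ and differ pairwise by at least $11/\sqrt k$. Put $t_j=t_0+\tau_j$.

Under $\mu$, the variable $y$ has four independent uniform components: an index $\rho\in[R]$, an edge $\{a,a'\}$ of the complete graph on $[N]$, a coordinate $c\in\{1,2\}$, and a sign $\sigma$. For $g\in\mathcal G=\{\pm1\}^{R\times N}$, take the coupling with density $1+\eta\sigma g_{\rho,a}g_{\rho,a'}\psi_c(x)$ with respect to $P_r\otimes\mu$. This density is nonnegative and has the required marginals. It gives
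$$F_{g,j}(y)=1+\eta\sigma g_{\rho,a}g_{\rho,a'}v_c(\tau_j).$$

*(iii) The second moment.* Let $\lambda=(1-2/k)|v(\tau_j)|^2\le1-1/k$. Let $g,g'$ be independent and uniform on $\mathcal G$, with entrywise product $\xi$. Using $1+x\le e^x$ and (F3),
$$\mathbb E_{\mu^n}[M_j^2]=\mathbb E\big[\mathbb E_\mu[F_{g,j}F_{g',j}]^n\big]\le\mathbb E\Big[\exp\Big(\frac\lambda N\sum_\rho\sum_{a<a'}\xi_{\rho,a}\xi_{\rho,a'}\Big)\Big]\le k^{R/2}.\tag{16}$$

*(iv) Recovering the index.* We construct a randomized rule that, for every $g$ and $j$, recovers $j$ with probability $1-o(1)$ from $n$ samples of density $F_{g,j}$. The rule does not use $g$.

We use a Poisson number of samples, with mean $n(1-1/k)$. This number exceeds $n$ with probability at most $k^2/n=o(1)$. It thus suffices to analyze the Poissonized sample, in which different pairs (index, edge) receive independent data. Each pair receives on average $m=n(1-1/k)/(R\binom N2)$ samples.

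Fix a candidate $j'$, put $w=v(\tau_{j'})/|v(\tau_{j'})|$, and fix $\rho$. For an edge $e=\{a,a'\}$, let $Y_e$ be $\sqrt{2/m}$ times the sum of $\sigma w_c$ over the samples at $(\rho,e)$. The variables $Y_e$ are independent, with
$$\mathrm{Var}(Y_e)=1,\qquad\mathbb E[Y_e]=\frac{\vartheta\,g_{\rho,a}g_{\rho,a'}}{\sqrt N},\qquad\vartheta=\sqrt{(1-\tfrac1k)(1-\tfrac2k)}\,\langle w,v(\tau_j)\rangle.$$
If $j'=j$, then $\sqrt{1-4/k}\le\vartheta\le1$. Otherwise, $\vartheta^2\le1-100/k$.

Consider the following sum over simple cycles $\Gamma$, viewed as edge sets:
$$T=\sum_{k/2<|\Gamma|\le k}N^{-|\Gamma|/2}\prod_{e\in\Gamma}Y_e.$$
The signs $g$ cancel around each cycle, so
$$\mathbb E[T]=\sum_{k/2<i\le k}\frac{N(N-1)\cdots(N-i+1)}{N^i}\,\frac{\vartheta^i}{2i}.$$
Since $k^2=o(N)$, this mean is at least $e^{-2}(\ln2)/2-o(1)>0.04$ when $j'=j$. When $j'\ne j$, its absolute value is at most $e^{-25}$.

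To bound the variance, expand $T=\sum_Sc_S\prod_{e\in S}(Y_e-\mathbb E[Y_e])$ over edge sets $S$. Then $\mathrm{Var}(T)=\sum_{S\ne\emptyset}c_S^2$. The sets $S$ that are whole cycles contribute at most $\sum_{k/2<i\le k}1/(2i)\le1$.

Any other nonempty $S$ that occurs consists of $p\ge1$ vertex-disjoint paths, with $l$ edges in total. To complete it to a cycle of length $i$, we order and orient the paths, choose the lengths of the $p$ connecting paths, and choose their $i-l-p$ interior vertices. The number of completions is at most
$$2^{p-1}(p-1)!\binom k{p-1}N^{i-l-p}\le(2k)^{p-1}N^{i-l-p}.$$
Each completion contributes at most $N^{-i/2}N^{-(i-l)/2}$ to $|c_S|$. Summing over $i\le k$ gives $|c_S|\le(2k)^pN^{-l/2-p}$.

There are at most $k^p$ ordered lists of path lengths. Each list admits at most $N^{l+p}$ choices of vertices, and each $S$ is counted at least $p!$ times in this way. Hence
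$$\mathrm{Var}(T)\le1+\sum_{p\ge1}\frac{(4k^3/N)^p}{p!}\le e^4.$$

The $R$ values of $\rho$ give independent copies of $T$. Indeed, the law of $T$ does not depend on $g$, because the signs cancel. By (F4), we can estimate $\mathbb E[T]$ to within $0.01$ for all $K$ candidates, with failure probability at most $K/n$. The candidate with the largest estimate is then $j$.

*(v) Conclusion.* Let $\pi_j(y_1,\dots,y_n)$ be the probability that the rule outputs $j$. Then $\sum_j\pi_j\le1$ and $\mathbb E_{\mu^n}[M_j\pi_j]\ge3/4$. We have $\mathbb E[M_j;M_j<1/8]\le1/8$, and (16) gives $\mathbb E[M_j;M_j>8k^{R/2}]\le1/8$. Therefore
$$\sum_{j=1}^K\mathbb E\big[M_j\pi_j;\ 1/8\le M_j\le8k^{R/2}\big]\ge\frac K2.$$
This range is covered by $O(R\ln k)=O(\ln^2n)$ intervals of the form $[L,2L]$. For one of them,
$$\frac{cK}{\ln^2n}\le\sum_j\mathbb E[M_j\pi_j;\ L\le M_j\le2L]\le2L\,\mu^n\big(\max_jM_j\ge L\big).$$
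Since $K=\Theta\big((n/\ln n)^{(d-2)/(6d)}\big)$, Proposition 4 completes the proof. ∎
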